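# A short proof of convergence for discretized nonconvex hyperbolic optimal control problems with state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the distributed control of a semilinear hyperbolic equation with a Lipschitz nonlinearity, a compact control set, and finitely many integral state constraints. No convexity is assumed. For a Galerkin scheme that is semi-implicit in time, Chryssoverghi, Bacopoulos, Coletsos and Kokkinis (1998) proved two limit theorems. With suitable vanishing constraint tolerances, limits of discrete optimal controls are optimal for the relaxed problem. If the data are also continuously differentiable in the state, limits of admissible discrete extremals are admissible extremals. We give a simpler proof of both theorems under the original assumptions. One energy estimate yields one convergence lemma, which applies to the states and, after reversal of time, to the adjoint states. The minimum principle then passes to the limit by localization, without differentiating any functional.

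**Keywords:** optimal control, semilinear hyperbolic equations, relaxed controls, discretization, time reversal, minimum principle.

## 1. Introduction

Minimizing sequences of a nonconvex control problem may oscillate, and their limits must then be sought among relaxed controls, see Warga (1972). The same holds for the controls computed on finer and finer meshes. One therefore asks whether optimality and the minimum principle are inherited by the relaxed limit. For parabolic systems this was studied by Chryssoverghi and Bacopoulos (1993), Chryssoverghi (2006) and Kokkinis (2019). For hyperbolic systems with state constraints, the answer is given by Theorems 4.1 and 4.2 of Chryssoverghi, Bacopoulos, Coletsos and Kokkinis (1998), cited below as CBCK. These two theorems form the main result of that paper, and we know of no other proof of them.

Here we prove both theorems again, including the variant with zero tolerances that CBCK derive following Casas (1996). Like the original proof, ours uses stability, compactness and uniqueness of the limit. It is simpler in four respects.

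1. CBCK establish four a priori estimates for small time steps, and pass to the limit using six interpolants, Aubin's theorem and summation by parts. We need one estimate, valid for every time step. We then apply Ascoli's theorem and add up the discrete equations.
2. The discrete adjoint equation, read backwards, is exactly the state scheme with other data. It needs no convergence analysis of its own.
3. The discrete minimum principle is multiplied by a nonnegative weight and passed directly to the limit. This removes the continuous and discrete directional derivatives, the approximation of comparison controls in Theorem 4.2, and the appeal to the equivalence of the global and pointwise minimum principles.
4. Convergence of the scheme implies continuity of the functionals, and hence the existence of an optimal relaxed control for a feasible problem. The separate Galerkin argument that CBCK use for this purpose disappears.

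The tools are classical. Constructing solutions by time stepping and compactness is Rothe's method; for second order equations, see Pultar (1984) and Emmrich and Šiška (2011). Our energy estimate adapts the usual proof that an implicit Euler step for a skew-adjoint operator is nonexpansive. Reading an adjoint wave equation backwards in time is also familiar, see Dorn (2004) and, for a different discrete scheme, Wiratama et al. (2026). Lemmas 2.1 and 4.1 are versions of results that CBCK quote from Chryssoverghi (1986) and from Chryssoverghi and Bacopoulos (1993). We prove the first by the standard argument for superposition operators, and the second by stratified sampling.

Beyond general real and functional analysis, we quote only two textbook facts, stated as (F1) and (F2) below.

## 2. The continuous optimal control problems

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $I:=(0,T)$, $Q:=\Omega\times I$ and $V:=H^1_0(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_1$ for the norm of $V$. Fix $y^0\in V$, $y^1\in L^2(\Omega)$ and a nonempty compact set $U\subset\mathbb R^{d'}$. A function is called *Carathéodory* if it is measurable in $(x,t)$ and jointly continuous in its other variables. We often omit the arguments $x,t$.

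A *classical control* is a measurable map from $\bar Q$ to $U$. A *relaxed control* is a weakly measurable map from $\bar Q$ to the probability measures on $U$. The corresponding sets are $W$ and $R$, and Dirac measures embed $W$ in $R$. For $r\in R$, put

$$\theta(r)(x,t):=\int_U\theta(x,t,u)\,r(x,t)(du).$$

The set $R$ carries the weak star topology. Thus $r^n\to r$ means that $\int_Q\theta(r^n)\to\int_Q\theta(r)$ for every Carathéodory function $\theta$ with $\max_u|\theta(\cdot,\cdot,u)|\in L^1(Q)$.

**(F1)** (Warga, 1972, Chap. IV.) *The space $R$ is compact and metrizable. To verify convergence in $R$, it suffices to use $\theta\in C(\bar Q\times U)$.*

We make the assumptions of CBCK.

**(A1)** The coefficients $a_{ij}=a_{ji}\in C^1(\bar I,L^\infty(\Omega))$ are uniformly elliptic.

**(A2)** The function $f(x,t,y,u)$ is Carathéodory and $L$-Lipschitz in $y$, and $|f|\le F+\beta|y|$ with $F\in L^2(Q)$.

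**(A3)** The functions $g_m(x,t,y,u)$, $0\le m\le q$, are Carathéodory, and $|g_m|\le G+\gamma|y|^2$ with $G\in L^1(Q)$.

Let $A(t):V\to V^*$ be the operator of the symmetric form

$$a(t,v,w):=\sum_{i,j=1}^d\int_\Omega a_{ij}(x,t)\,\partial_jv\,\partial_iw\,dx.$$

By (A1), there are constants $\alpha,M>0$ such that

$$\alpha\|v\|_1^2\le a(t,v,v)\le M\|v\|_1^2,\qquad |a(t,v,w)-a(s,v,w)|\le M|t-s|\,\|v\|_1\|w\|_1. \tag{1}$$

To treat states and adjoint states together, call $h(x,t,\xi)$ a *source* if it is measurable in $(x,t)$, is $L$-Lipschitz in $\xi\in\mathbb R$, and satisfies $h(\cdot,\cdot,0)\in L^2(Q)$. Write $h(y)$ for the function $h(x,t,y(x,t))$, and consider

$$y''+A(t)y=h(y),\qquad y(0)=y^0,\quad y'(0)=y^1. \tag{2}$$

A solution is a function $y\in L^\infty(I,V)$, Lipschitz from $\bar I$ to $L^2(\Omega)$, such that $y(0)=y^0$ and, for every $v\in V$,

$$(y'(t),v)=(y^1,v)+\int_0^t\big[(h(y)(s),v)-a(s,y(s),v)\big]\,ds\quad\text{a.e. in }I. \tag{3}$$

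This is the usual weak formulation, integrated once in time.

**(F2)** (Lions and Magenes, 1972, Chap. 3, Sect. 8.) *Assume (A1). If $\eta\in L^2(I,V)$, with $\eta'\in L^2(Q)$, is a weak solution of $\eta''+A(t)\eta=\ell\in L^2(Q)$ with zero initial data, then $\|\eta(t)\|_0^2\le c\int_0^t\|\ell(s)\|_0^2\,ds$.*

Applied to the difference of two solutions, (F2) and Gronwall's inequality give uniqueness for (2). Existence will follow from Lemma 4.3 with $h^n=h$.

The *state* $y_r$ of $r\in R$ is the solution of (2) for the source $h(x,t,\xi)=f(x,t,\xi,r(x,t))$. Set

$$J_m(r):=\int_Qg_m(y_r,r)\,dx\,dt,\qquad 0\le m\le q,$$

and fix $p$ with $0\le p\le q$. The continuous relaxed problem (CRP) asks for a minimizer of $J_0$ among the *admissible* controls, namely those $r\in R$ for which

$$J_m(r)=0,\quad 1\le m\le p,\qquad\qquad J_m(r)\le0,\quad p<m\le q. \tag{4}$$

The next assumption is needed only for extremality.

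**(A4)** The derivatives $f_y$ and $g_{my}$ with respect to $y$ exist and are Carathéodory, and $|g_{my}|\le G_1+\gamma_1|y|$ with $G_1\in L^2(Q)$.

Note that $|f_y|\le L$ by (A2). Let $\Lambda$ be the compact set of all $\lambda\in\mathbb R^{q+1}$ with $\sum_m|\lambda_m|=1$, $\lambda_0\ge0$, and $\lambda_m\ge0$ for $m>p$. For $r\in R$ and $\lambda\in\Lambda$, define the source

$$b(\xi):=f_y(y_r,r)\,\xi+\sum_{m=0}^q\lambda_mg_{my}(y_r,r), \tag{5}$$

and define the *adjoint state* $\phi$ by

$$\phi''+A(t)\phi=b(\phi),\qquad\phi(T)=\phi'(T)=0. \tag{6}$$

Let a check denote the substitution $t\mapsto T-t$. Then (6) means that $\check\phi$ solves (2) with the form $\check a$, the source $\check b$ and zero initial data. The reversed coefficients again satisfy (A1).

The Hamiltonian is

$$H_\lambda(y,\phi,u):=\phi f(y,u)+\sum_{m=0}^q\lambda_mg_m(y,u).$$

We call $r$ *extremal* if, for some $\lambda\in\Lambda$,

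$$H_\lambda(y_r,\phi,r)=\min_{u\in U}H_\lambda(y_r,\phi,u)\quad\text{a.e. in }Q, \tag{7}$$

$$\lambda_mJ_m(r)=0,\qquad p<m\le q. \tag{8}$$

**LEMMA 2.1** *Let $\Phi(x,t,\zeta,u)$, $\zeta\in\mathbb R^l$, be Carathéodory. Suppose that $\zeta^n\to\zeta$ in $L^2(Q)^l$ and $r^n\to r$ in $R$.*

*(i) If $|\Phi|\le K+c|\zeta|^2$ with $K\in L^1(Q)$, then $\Phi(\zeta^n,r^n)\to\Phi(\zeta,r)$ weakly in $L^1(Q)$.*

*(ii) If $|\Phi|\le K+c|\zeta|$ with $K\in L^2(Q)$, the convergence is weak in $L^2(Q)$.*

**Proof.** (i) We have

$$|\Phi(\zeta^n,r^n)-\Phi(\zeta,r^n)|\le\delta_n:=\max_{u\in U}|\Phi(\zeta^n,u)-\Phi(\zeta,u)|.$$

Every subsequence of $\{\zeta^n\}$ has a further subsequence that converges a.e. and has a majorant in $L^2(Q)$. Along it, $\delta_n\to0$ a.e., because $U$ is compact, and then in $L^1(Q)$ by dominated convergence. Hence $\delta_n\to0$ in $L^1(Q)$ for the whole sequence. Moreover, $\int_Q\chi\Phi(\zeta,r^n)\to\int_Q\chi\Phi(\zeta,r)$ for every $\chi\in L^\infty(Q)$, by the definition of convergence in $R$.

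(ii) Part (i) applies, the sequence is bounded in $L^2(Q)$, and $L^\infty(Q)$ is dense in $L^2(Q)$. ∎

## 3. The discrete optimal control problems

For each $n$, choose a finite dimensional subspace $V^n\subset V$, a time step $\Delta t=T/N(n)$, and a finite partition $\{E_k^n\}_k$ of $\bar Q$ into Borel sets. We assume throughout that, as $n\to\infty$,

$$\Delta t\to0,\qquad\max_k\operatorname{diam}E^n_k\to0,\qquad\inf_{w\in V^n}\|v-w\|_1\to0\quad\text{for every }v\in V. \tag{9}$$

This covers the setting of CBCK, where $\Omega$ is a polyhedron and $V^n$ consists of continuous piecewise affine functions on regular triangulations with mesh size tending to zero. Since (9) is inherited by subsequences, so are all the results below.

Let $R^n\subset R$ and $W^n\subset W$ consist of the controls that are constant on each $E^n_k$. Put $t_j:=j\Delta t$ and $I_j:=[t_j,t_{j+1})$. Given $v_0,\dots,v_N$, define

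$$v_-(t):=v_j,\qquad v_+(t):=v_{j+1},\qquad t_+:=t_{j+1},\qquad\text{for }t\in I_j.$$

The scheme for (2) starts from the orthogonal projections $y_0$ of $y^0$ and $z_0$ of $y^1$ onto $V^n$, taken in $V$ and $L^2(\Omega)$ respectively. For $j=0,\dots,N-1$, it determines $y_{j+1},z_{j+1}\in V^n$ by

$$y_{j+1}-y_j=\Delta t\,z_{j+1}, \tag{10}$$

$$(z_{j+1}-z_j,v)+\Delta t\,a(t_{j+1},y_{j+1},v)=\int_{I_j}(h(y_-)(t),v)\,dt,\qquad v\in V^n. \tag{11}$$

Each step has a unique solution, because the form $(\cdot,\cdot)+\Delta t^2a(t_{j+1},\cdot,\cdot)$ is positive definite.

For any $r\in R$, piecewise constant or not, the *discrete state* $y^n$ is the solution of (10), (11) with the source $f(x,t,\xi,r(x,t))$. Set

$$J^n_m(r):=\int_Qg_m(y^n_-,r)\,dx\,dt.$$

Given tolerances $\varepsilon^n_m$, with $\varepsilon_m^n\ge0$ for $m>p$, consider the constraints

$$|J^n_m(r)|\le\varepsilon^n_m,\qquad1\le m\le p, \tag{12}$$

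$$J^n_m(r)=\varepsilon^n_m,\qquad1\le m\le p, \tag{13}$$

$$J^n_m(r)\le\varepsilon^n_m,\qquad p<m\le q. \tag{14}$$

There are three discrete problems, all with cost $J_0^n$:

- the $\mathrm{DRP}^n$ is posed on $R^n$ with the constraints (12), (14);
- the $\mathrm{DCP}^n$ is posed on $W^n$ with the constraints (12), (14);
- the $\mathrm{DRP}'^n$ is posed on $R^n$ with the constraints (13), (14).

Now assume (A4). For $r^n\in R^n$ with discrete state $y^n$, and $\lambda^n\in\Lambda$, define the source

$$b^n(\xi):=f_y(y^n_-,r^n)\,\xi+\sum_{m=0}^q\lambda^n_mg_{my}(y^n_-,r^n). \tag{15}$$

The *discrete adjoint state* $\phi^n=(\phi_0,\dots,\phi_N)$ starts from $\phi_N=\psi_N=0$. For $j=N-1,\dots,0$, the elements $\phi_j,\psi_j\in V^n$ satisfy

$$\phi_{j+1}-\phi_j=\Delta t\,\psi_j, \tag{16}$$

$$(\psi_{j+1}-\psi_j,v)+\Delta t\,a(t_j,\phi_j,v)=\int_{I_j}(b^n(\phi_+)(t),v)\,dt,\qquad v\in V^n. \tag{17}$$

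We call $r^n$ a *discrete extremal* if, for some $\lambda^n\in\Lambda$,

$$\int_{E^n_k}H_{\lambda^n}(y^n_-,\phi^n_+,r^n)=\min_{u\in U}\int_{E^n_k}H_{\lambda^n}(y^n_-,\phi^n_+,u)\quad\text{for every }k, \tag{18}$$

$$\lambda^n_m\,[J^n_m(r^n)-\varepsilon^n_m]=0,\qquad p<m\le q. \tag{19}$$

**LEMMA 3.1** *(Time reversal) The sequences $Y_j:=\phi_{N-j}$ and $Z_j:=-\psi_{N-j}$ solve (10), (11) with the form $\check a$, the source $\check b^n$ and zero initial data. Moreover, $Y_-(t)=\phi_+(T-t)$ a.e.*

**Proof.** Put $i:=N-1-j$. Then

$$\phi_i=Y_{j+1},\quad\phi_{i+1}=Y_j,\quad\psi_i=-Z_{j+1},\quad\psi_{i+1}=-Z_j,\quad t_i=T-t_{j+1}.$$

The map $t\mapsto T-t$ exchanges the interiors of $I_i$ and $I_j$, which gives the last assertion. With these substitutions, (16), (17) at the index $i$ become (10), (11) at the index $j$. ∎

## 4. Convergence

We begin by approximating the controls.

**LEMMA 4.1** *Each $r\in R$ is the limit in $R$ of controls $w^n\in W^n$.*

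**Proof.** Let $\{\theta_i\}_{i\ge1}$ be dense in the unit ball of $C(\bar Q\times U)$. Fix $n$, and let $\nu_k$ be the measure of $E^n_k$. Cells of measure zero can be ignored. Choose independent random points $(P_k,u_k)\in E^n_k\times U$ with the laws $\nu_k^{-1}\,r(x,t)(du)\,dx\,dt$. The sum

$$X_i:=\sum_k\nu_k\,\theta_i(P_k,u_k)$$

has mean $\int_Q\theta_i(r)$ and variance at most $\sigma_n:=\sum_k\nu_k^2$. Hence some outcome satisfies

$$\sum_{i\ge1}2^{-i}\Big(X_i-\int_Q\theta_i(r)\Big)^2\le\sigma_n.$$

For this outcome, put $w^n:=u_k$ on $E^n_k$. If $\omega_i$ is the modulus of continuity of $\theta_i$, then

$$\Big|\int_Q\theta_i(w^n)-\int_Q\theta_i(r)\Big|\le\operatorname{meas}(Q)\,\omega_i\big(\max_k\operatorname{diam}E^n_k\big)+(2^i\sigma_n)^{1/2}.$$

Since $\sigma_n\le\operatorname{meas}(Q)\max_k\nu_k$, the right side tends to zero for each $i$, by (9). Thus $w^n\to r$ by (F1). ∎

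The next two lemmas concern arbitrary sources, and use only (A1) and (9).

**LEMMA 4.2** *(Stability) The solution of (10), (11) satisfies*

$$\|y_j\|_1+\|z_j\|_0\le c\,\big(\|y^0\|_1+\|y^1\|_0+\|h(0)\|_{L^2(Q)}\big),\qquad0\le j\le N,$$

*with $c$ independent of $n$ and of the source $h$.*

**Proof.** Give $V\times L^2(\Omega)$ the Hilbert norms

$$\|(v,w)\|_{(j)}^2:=a(t_j,v,v)+\|w\|_0^2.$$

By (1), $\|\cdot\|_{(j+1)}\le(1+c\Delta t)\|\cdot\|_{(j)}$. Put $e_j:=\|(y_j,z_j)\|_{(j)}$ and $B_j:=\int_{I_j}h(y_-)(t)\,dt$. Taking $v=z_{j+1}$ in (11), and using (10) and the Cauchy–Schwarz inequality, we get

$$e_{j+1}^2=a(t_{j+1},y_j,y_{j+1})+(z_j+B_j,z_{j+1})\le\|(y_j,z_j+B_j)\|_{(j+1)}\;e_{j+1}.$$

Since $\|B_j\|_0\le L\Delta t\|y_j\|_0+\int_{I_j}\|h(0)(t)\|_0\,dt$, it follows that

$$e_{j+1}\le(1+c'\Delta t)\,e_j+\int_{I_j}\|h(0)(t)\|_0\,dt.$$

By iteration, $e_j\le\exp(c'T)\big(e_0+\int_0^T\|h(0)(t)\|_0\,dt\big)$, and (1) completes the proof. ∎

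**LEMMA 4.3** *(Convergence) Let $h^n$ and $h$ be sources such that*

$$h^n(\eta)\to h(\eta)\ \text{ weakly in }L^2(Q),\quad\text{for every }\eta\in L^2(Q). \tag{20}$$

*Let $y^n,z^n$ solve (10), (11) with the source $h^n$. Then (2) has a solution $y$, and $y^n_-(t)\to y(t)$ in $L^2(\Omega)$, uniformly in $t$.*

**Proof.** By (20), $\{h^n(0)\}$ is bounded in $L^2(Q)$, so Lemma 4.2 gives $\|y_j^n\|_1+\|z_j^n\|_0\le C$. Let $\tilde y^n$ be the piecewise affine function of $t$ with $\tilde y^n(t_j)=y_j^n$. Its derivative is $z^n_+$, so it is $C$-Lipschitz into $L^2(\Omega)$. Its values lie in a fixed closed ball of $V$, which is compact in $L^2(\Omega)$.

By Ascoli's theorem, every subsequence has a further subsequence along which $\tilde y^n$ converges in $C(\bar I,L^2(\Omega))$. The limit $y$ is Lipschitz, and $y(0)=y^0$. Since $\|y^n_\pm(t)-\tilde y^n(t)\|_0\le C\Delta t$, the functions $y^n_\pm$ have the same uniform limit. The bound in $V$ then shows that $y^n_+(t)\to y(t)$ weakly in $V$ for each $t\in I$, and that $y\in L^\infty(I,V)$. Also, by (20) and the inequality $|h^n(y^n_-)-h^n(y)|\le L|y^n_--y|$,

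$$h^n(y^n_-)\to h(y)\quad\text{weakly in }L^2(Q). \tag{21}$$

Fix $v\in V$, and take $v^n\in V^n$ with $v^n\to v$ in $V$. Adding the equations (11) up to the time $t_+$ gives

$$(z^n_+(t),v^n)=(z^n_0,v^n)+\int_0^{t_+}(h^n(y^n_-)(s),v^n)\,ds-\int_0^{t_+}a(s_+,y^n_+(s),v^n)\,ds. \tag{22}$$

For each $t\in I$, the right side tends to the right side of (3), which we call $\rho(t)$. Indeed, $z_0^n\to y^1$ in $L^2(\Omega)$. The first integral converges by (21), because $\mathbf 1_{(0,t_+)}v^n\to\mathbf 1_{(0,t)}v$ strongly in $L^2(Q)$. The second converges by dominated convergence, because its integrand is uniformly bounded and differs from $a(s,y^n_+(s),v)$ by $O(\Delta t+\|v^n-v\|_1)$.

The left side of (22) is the derivative of $(\tilde y^n(t),v^n)$, and is uniformly bounded. Integrating and passing to the limit, we obtain

$$(y(t)-y^0,v)=\int_0^t\rho(s)\,ds.$$

This gives (3), so $y$ solves (2). By uniqueness, the whole sequence converges. ∎

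**LEMMA 4.4** *Assume (A1)–(A3). If $r^n\to r$ in $R$, then the discrete states satisfy $y^n_-\to y_r$ in $L^2(Q)$, and $J^n_m(r^n)\to J_m(r)$ for $0\le m\le q$. Consequently, each $J_m$ is continuous, and the CRP has an optimal control whenever it has an admissible one.*

**Proof.** By Lemma 2.1(ii), the sources $f(\xi,r^n)$ and $f(\xi,r)$ satisfy (20). Lemma 4.3 gives the convergence of the states, and Lemma 2.1(i) gives that of the functionals.

In particular, $J^n_m\to J_m$ pointwise on $R$. Given $r_k\to r$, choose $n_1<n_2<\dots$ with $|J^{n_k}_m(r_k)-J_m(r_k)|\le1/k$. The first assertion gives $J^{n_k}_m(r_k)\to J_m(r)$, and so $J_m(r_k)\to J_m(r)$. Thus the admissible set is compact, and $J_0$ attains its minimum there if the set is nonempty. ∎

These lemmas provide tolerances for which the discrete problems are feasible. Suppose that the CRP is feasible, and let $w^n\in W^n$ converge to an optimal control. The numbers

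$$\varepsilon^n_m:=|J^n_m(w^n)|,\quad1\le m\le p,\qquad\qquad\varepsilon^n_m:=\max(0,J^n_m(w^n)),\quad p<m\le q, \tag{23}$$

tend to zero, and with them condition (a) below holds. When $p=0$, we also put

$$\mu(\delta):=\inf\{J_0(r)\mid r\in R,\ J_m(r)\le\delta\ \text{for }1\le m\le q\},\qquad\inf\emptyset:=+\infty.$$

**THEOREM 4.1** *Assume (A1)–(A3) and (9), let $\varepsilon^n_m\to0$ for $1\le m\le q$, and suppose that one of the following holds.*

*(a) Some optimal control of the CRP is a limit of controls admissible for the $\mathrm{DRP}^n$ (resp. $\mathrm{DCP}^n$).*

*(b) There are no state constraints.*

*(c) There are only inequality constraints, and $\lim_{\delta\to0^-}\mu(\delta)=\mu(0)<\infty$. The tolerances may be zero.*

*If $r^n$ solves the $\mathrm{DRP}^n$ (resp. $\mathrm{DCP}^n$) for all large $n$, then $\{r^n\}$ has a convergent subsequence in $R$, and the limit of any such subsequence solves the CRP.*

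**Proof.** We use the same comparison as CBCK. Convergent subsequences exist by (F1). Let $r^n\to r$ along one of them. By Lemma 4.4, the constraints (12), (14) give (4) in the limit. If $\bar r$ is a limit of controls $\bar r^n$ that are admissible for the discrete problems for large $n$, then

$$J_0(r)=\lim J^n_0(r^n)\le\lim J^n_0(\bar r^n)=J_0(\bar r). \tag{24}$$

This settles case (a). In case (b), Lemma 4.1 shows that (24) holds for every $\bar r\in R$. In case (c), Lemmas 4.1 and 4.4 show that it holds whenever $J_m(\bar r)<0$ for $1\le m\le q$. Hence $J_0(r)\le\mu(\delta)$ for every $\delta<0$, and so $J_0(r)\le\mu(0)$. ∎

We turn to extremals. If the absolute values in (23) are omitted, $w^n$ becomes admissible for the $\mathrm{DRP}'^n$. CBCK instead obtain vanishing tolerances by minimizing the squared constraint violations. The next theorem covers every choice that tends to zero.

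**THEOREM 4.2** *Assume (A1)–(A4) and (9), and let $\varepsilon^n_m\to0$ for $1\le m\le q$. Suppose that each $r^n$ is a discrete extremal and is admissible for the $\mathrm{DRP}'^n$. Then $\{r^n\}$ has a convergent subsequence in $R$, and the limit of any such subsequence is an admissible extremal of the CRP.*

**Proof.** Convergent subsequences exist by (F1). Let $r^n\to r$ along one of them. After a further extraction, the multipliers $\lambda^n$ converge to some $\lambda\in\Lambda$. By Lemma 4.4, $y^n_-\to y:=y_r$ in $L^2(Q)$, and (13), (14), (19) give (4) and (8) in the limit. It remains to prove (7).

Let $\eta\in L^2(Q)$. Apply Lemma 2.1(ii), with $\zeta^n=(y^n_-,\eta)$, to the functions $f_y(\zeta_1,u)\zeta_2$ and $g_{my}(\zeta_1,u)$. It shows that the sources (15) and (5) satisfy $b^n(\eta)\to b(\eta)$ weakly in $L^2(Q)$. Hence $\check b^n$ and $\check b$ satisfy (20), and Lemmas 3.1 and 4.3 give

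$$\phi^n_+\to\phi\quad\text{in }L^2(Q),$$

where $\phi$ is the adjoint state for $r$ and $\lambda$.

Fix $u\in U$, and put

$$D^n:=H_{\lambda^n}(y^n_-,\phi^n_+,u)-H_{\lambda^n}(y^n_-,\phi^n_+,r^n),\qquad D:=H_\lambda(y,\phi,u)-H_\lambda(y,\phi,r).$$

Since $|\phi f|\le F^2+c(|y|^2+|\phi|^2)$, Lemma 2.1(i) applies to each term of the Hamiltonian, with $\zeta^n=(y^n_-,\phi^n_+)$. Thus $D^n\to D$ weakly in $L^1(Q)$. In particular, $\{D^n\}$ is bounded in $L^1(Q)$.

Let $\chi\in C(\bar Q)$ be nonnegative, and let $\chi^n$ equal $\inf_{E^n_k}\chi$ on each $E^n_k$. By (9), $\chi^n\to\chi$ uniformly. By (18), $\int_{E^n_k}D^n\ge0$ for every $k$. Therefore

$$\int_Q\chi D=\lim\int_Q\chi^nD^n\ge0.$$

As $\chi$ is arbitrary, $D\ge0$ a.e. We now let $u$ run through a countable dense subset of $U$, and use the continuity of $H_\lambda$ in $u$. Outside a single null set, we obtain

$$H_\lambda(y,\phi,r)\le\min_{u\in U}H_\lambda(y,\phi,u).$$

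The reverse inequality holds because $r(x,t)$ is a probability measure. This proves (7). ∎

## 5. Final comments

The proofs use the meshes only through (9). They therefore apply to any conforming Galerkin spaces with that approximation property on a bounded Lipschitz domain. No relation between the space mesh, the time step and the control partition is required.

CBCK also prove that feasible discrete problems have solutions, and that optimal relaxed controls, continuous or discrete, are extremal. Those results explain the interest of conditions (7), (8) and (18), (19). They are separate from the two limit theorems, and we have neither used nor reproved them.
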